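# A Short Proof of the Convergence Rate of Integral Reinforcement Learning under Computational Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Integral reinforcement learning (IntRL) evaluates each policy by numerical quadrature, so every step of its policy iteration carries a computational error. Cao & Pan (2024) bound the resulting distance to the optimal value function by a multiple of this error plus a term that decays with the iteration count. Their proof quotes a Kantorovich-type theorem and adds a separate perturbation analysis of Newton's method. We replace both parts by one induction, driven by an inequality obtained by subtracting two Bellman equations. No convergence theorem for Newton's method is used. The argument needs weaker hypotheses and reduces the coefficient of the computational error to 2. We also show by example that one norm in the original statement must be read as Euclidean rather than entrywise.

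## 1 Introduction

Continuous-time reinforcement learning seeks optimal controllers for systems governed by differential equations. When the internal dynamics is unknown, IntRL (Vrabie & Lewis, 2009) performs policy iteration (PI) using integrals of the utility function along observed trajectories. These integrals are computed from finitely many samples. Each policy evaluation (PEV) is therefore inexact, and policy improvement (PIM) passes the error to the next iteration.

The main theorem of Cao & Pan (2024, Theorem 3) states that these errors do not accumulate. In notation recalled below, the computed value functions satisfy

$$
|\hat V^{(i)}(x)-V^*(x)|\le \frac{2\Phi\bar\epsilon}{\Phi-Mr_0}+\frac{2^{-i}(2r_0L_0)^{2^i}}{L_0},\qquad x\in\Omega. \tag{1}
$$

Their proof identifies PI with Newton's method, a connection going back to Kleinman (1968) and Puterman & Brumelle (1979). It quotes the rate of the exact iteration from Newton–Kantorovich theory (Kantorovich, 1948; Ostrowski, 1966). It then expresses the gap between exact and computed iterates through Banach-valued integral remainders and controls this gap by a further induction, in the tradition of Lancaster (1966).

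Related work addresses different settings. Pang et al. (2022) prove local input-to-state stability of PI for linear-quadratic problems, with a geometric rate and non-explicit constants. Hall et al. (2026) show that mismatched quadratures can destroy the convergence of finite element PI. We know of no other proof of (1).

Our contributions are the following. **(1)** We prove the bound from a single invariant, which gives the convergence of the exact iterates and the stability of the computed ones together. The proof includes the part that was previously quoted, and it uses no integral remainders. **(2)** The same proof improves the first term of the bound to $2\bar\epsilon$, replaces the square-root smallness condition by a linear one, and does not need the Kantorovich condition $r_0L_0\le\frac12$. **(3)** We correct two points in the original analysis: the norm of the basis vector in $\bar\epsilon$, and the intermediate claim that the iterates stay in the ball where the hypotheses are imposed.

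Several ingredients are classical. Subtracting evaluation equations is Kleinman's device, also used by Pang et al. (2022). Halving the step while the inverse derivative at most doubles is the mechanism of Kantorovich's and Ostrowski's proofs, and we measure it in the affine-invariant manner of Deuflhard & Heindl (1979). We keep the comparison with exact iterates and the least-squares estimate of Cao & Pan (2024). The simplification lies in making one inequality and one invariant do all the remaining work.

Section 2 fixes the setting, Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. All proofs are in the appendix.

## 2 Problem Formulation

We work in the setting of Cao & Pan (2024). The system and the utility function are

$$
\dot x=f(x)+g(x)u,\qquad l(x,u)=q(x)+u^\top R(x)u,
$$

on a bounded set $\Omega$. Here $f$ and $g$ are locally Lipschitz, $f(0)=0$, $q$ and $R$ are positive definite, and the system is zero-state observable through $q$. A policy is admissible if it is continuous, vanishes at the origin, stabilizes the system on $\Omega$, and has finite cost $\int_0^\infty l\,\mathrm ds$. The least such cost is $V^*$. It solves the Hamilton–Jacobi–Bellman (HJB) equation $G(V^*)=0$, where

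$$
G(V):=\nabla V^\top f-\tfrac14\nabla V^\top gR^{-1}g^\top\nabla V+q .
$$

Starting from an admissible policy with value $V^{(0)}$, exact PI passes from $V=V^{(i)}$ to $W=V^{(i+1)}$ by

$$
\textbf{PIM:}\quad u_V:=-\tfrac12R^{-1}g^\top\nabla V,\qquad\quad
\textbf{PEV:}\quad \nabla W^\top(f+gu_V)=-l(\cdot,u_V),\quad W(0)=0. \tag{2}
$$

IntRL uses the PEV equation integrated along trajectories. The following qualitative fact is part of the standing background in Cao & Pan (2024, Section 2).

**Theorem 1** (Limit of Exact PI; Saridis & Lee, 1979; Vrabie & Lewis, 2009). *If the initial policy is admissible, the values of exact PI converge pointwise on $\Omega$ to $V^*$.*

We use it only to identify a limit. The existence of that limit and the rate of convergence are proved below.

Value functions belong to a Banach space $\mathbb V$ of $C^1$ functions vanishing at the origin, and $G$ maps $\mathbb V$ to a Banach space of functions on $\Omega$. We write $\|\cdot\|$ for both norms and for the induced linear and bilinear operator norms. Since $G$ is quadratic, expanding it gives

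$$
G'(V)W=\nabla W^\top(f+gu_V),\qquad G''(U,W)=-\tfrac12\nabla U^\top gR^{-1}g^\top\nabla W .
$$

Thus $G''$ is a constant symmetric bilinear map, and

$$
G'(U)=G'(V)+G''(U-V,\cdot). \tag{3}
$$

The constants in (1) and the associated ball are

$$
r_0:=\|G'(V^{(0)})^{-1}G(V^{(0)})\|,\quad L_0:=\|G'(V^{(0)})^{-1}G''\|,\quad B:=\{V\in\mathbb V:\|V-V^{(0)}\|\le r_0+d\}.
$$

As (1) requires, we take $L_0>0$. For an error level $\bar\epsilon\ge0$, the hypotheses of Cao & Pan (2024) are:

- **(i)** $G$ is twice continuously Fréchet differentiable on $B$.
- **(ii)** $r_0L_0\le\frac12$.
- **(iii)** $G'(V)$ is invertible for all $V\in B$.
- **(iv)** There are $\Phi,M>0$ with $\|G'(V)^{-1}\|\le1/\Phi$ on $B$, $\|G''\|\le M$, and $\Phi-Mr_0>\sqrt{2M\bar\epsilon\Phi}$.
- **(v)** $d>2\bar\epsilon\Phi/(\Phi-Mr_0)$.

We assume (i) throughout. By (3), it makes $G''$ and every $G'(V)$, $V\in\mathbb V$, bounded. "Invertible" always means having a bounded inverse.

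Two questions remain. **(1)** How far can evaluation errors of a given size move the iterates? **(2)** How large is the evaluation error caused by quadrature?

## 3 Theoretical Analysis

### 3.1 Convergence Analysis of PI

Because $l(\cdot,u_V)=q-\frac12G''(V,V)$, the Bellman equation in (2) reads

$$
G'(V)W=\tfrac12G''(V,V)-q. \tag{4}
$$

When $G'(V)$ is invertible, we denote its unique solution in $\mathbb V$ by $\mathcal TV$. The right side of (4) equals $G'(V)V-G(V)$, so $\mathcal TV=V-G'(V)^{-1}G(V)$. In particular, $r_0=\|V^{(1)}-V^{(0)}\|$.

We measure the conditioning of (4) by the *margin*

$$
\sigma(V):=1/\|G'(V)^{-1}G''\|,
$$

with $\sigma(V):=0$ if $G'(V)$ is not invertible. Thus $\mathcal TV$ is defined exactly when $\sigma(V)>0$, and $\sigma(V^{(0)})=1/L_0$.

**Lemma 1** (Comparison of Two Policy Evaluations). *The margin $\sigma$ is $1$-Lipschitz on $\mathbb V$. If $\sigma(U),\sigma(V)>0$, then*

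$$
\|\mathcal TU-\mathcal TV\|\le\frac{\|U-V\|\;\big\|\tfrac{U+V}{2}-\mathcal TV\big\|}{\sigma(U)}. \tag{5}
$$

The proof is in Appendix A. Applied to consecutive exact iterates, (5) shows that the steps shrink. Applied to a computed iterate and its exact counterpart, it shows that the inherited error is at least halved. Both uses need only a margin larger than the previous step plus twice the error level, and this property passes from each iteration to the next.

**Theorem 2** (Convergence of PI with Bounded Error). *Let $\sigma(V^{(0)})>0$, $V^{(1)}=\mathcal TV^{(0)}$ and $\bar\epsilon\ge0$. Suppose that*

$$
\inf\{\sigma(U):\|U-V^{(1)}\|\le2\bar\epsilon\}>r_0+2\bar\epsilon. \tag{6}
$$

*Let $\hat V^{(i)}\in\mathbb V$ satisfy $\hat V^{(0)}=V^{(0)}$, and $\|\hat V^{(i+1)}-\mathcal T\hat V^{(i)}\|\le\bar\epsilon$ whenever $\mathcal T\hat V^{(i)}$ is defined. Then $\mathcal T\hat V^{(i)}$ and $V^{(i+1)}=\mathcal TV^{(i)}$ are defined for every $i\ge0$. The sequence $V^{(i)}$ converges to a zero $\bar V$ of $G$, and*

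$$
\|\hat V^{(i)}-V^{(i)}\|\le2\bar\epsilon,\qquad \|V^{(i)}-\bar V\|\le\frac{2^{-i}(2r_0L_0)^{2^i}}{L_0}. \tag{7}
$$

The proof is the induction in Appendix B. It works for any Banach norm on $\mathbb V$.

### 3.2 Computational Error Quantification

From now on $\|V\|=\sup_{x\in\Omega}|V(x)|$, as in the original proof of (1). IntRL represents the computed value as $\hat V^{(i)}=\hat\omega^{(i)\top}\phi$, where $\phi=(\phi_1,\dots,\phi_{n_\phi})^\top$ consists of linearly independent $C^1$ functions vanishing at the origin.

At iteration $i\ge1$, the policy $u_{\hat V^{(i-1)}}$ generates a trajectory in $\Omega$, divided at times $t_1<\dots<t_{m+1}$. The matrix $\hat\Theta^{(i)}$ has rows $\phi(x(t_k))^\top-\phi(x(t_{k+1}))^\top$. The vector $\Xi^{(i)}$ collects the integrals of the utility over the intervals $[t_k,t_{k+1}]$. Quadrature gives an approximation $\hat\Xi^{(i)}$, whose error is bounded entrywise by $\delta\Xi^{(i)}$. The algorithm sets

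$$
\hat\omega^{(i)}=\hat\Theta^{(i)\dagger}\hat\Xi^{(i)},\qquad \Theta^\dagger:=(\Theta^\top\Theta)^{-1}\Theta^\top .
$$

We retain the standing assumptions of Cao & Pan (2024, Section 3.3).

**Assumption 1** (Exact Representation and Full Rank). *The exact and computed values lie in $\mathbb V$. There is no approximation error: the exact solution of each PEV equation encountered lies in the span of the $\phi_k$. Each $\hat\Theta^{(i)}$ has full column rank.*

**Proposition 1** (Error of One PEV Step). *Under Assumption 1, define*

$$
\bar\epsilon:=\|\phi\|_\infty\,\sup_{i}\big\{\|\hat\Theta^{(i)\dagger}\|_2\,\|\delta\Xi^{(i)}\|_2\big\},\qquad \|\phi\|_\infty:=\sup_{x\in\Omega}\|\phi(x)\|_2 . \tag{8}
$$

*Then $\|\hat V^{(i+1)}-\mathcal T\hat V^{(i)}\|\le\bar\epsilon$ whenever $\mathcal T\hat V^{(i)}$ is defined.*

The proof is in Appendix C. Cao & Pan (2024) print $\|\phi\|_\infty$ as $\max_k\sup_x|\phi_k(x)|$, but their proof uses it as an upper bound for $\|\phi(x)\|_2$. The two readings differ by a factor of at most $\sqrt{n_\phi}$. Example 2 shows that (1) is false under the entrywise reading, so this correction cannot be avoided.

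### 3.3 Convergence Rate of IntRL

Combining the two subsections gives the main result.

**Theorem 3** (Convergence Rate of IntRL). *Let Assumption 1 hold, and let $\bar\epsilon$ be given by (8), or be any other bound on the evaluation errors $\|\hat V^{(i+1)}-\mathcal T\hat V^{(i)}\|$. Under (i) and (6), for all $i\ge0$ and $x\in\Omega$,*

$$
|\hat V^{(i)}(x)-V^*(x)|\le 2\bar\epsilon+\frac{2^{-i}(2r_0L_0)^{2^i}}{L_0}. \tag{9}
$$

*Conditions (iii)–(v) imply (6). In particular, (1) holds under (i)–(v).*

The proof is in Appendix D. Rates in the sample size follow from standard quadrature estimates.

**Corollary 1** (Trapezoidal Rule and Bayesian Quadrature). *Fix the time intervals and use $N$ evenly spaced samples in each. Suppose that the hypotheses of Theorem 3 hold with (8) for all large $N$. Suppose also that $\|\hat\Theta^{(i)\dagger}\|_2$ and the Sobolev $W_2^b$ norms of the integrands are bounded uniformly in $i$ and $N$. Then*

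$$
\limsup_{i\to\infty}\|\hat V^{(i)}-V^*\|=O(N^{-b})
$$

*for the trapezoidal rule with $b=2$, and for Bayesian quadrature with a Matérn kernel of Sobolev order $b\in\{1,2,\dots\}$.*

The proof is in Appendix E. The uniform bounds are implicit in the corresponding corollary of Cao & Pan (2024). For the trapezoidal rule we require two derivatives, as their Section 3.2 does. The Wiener-kernel space named in their corollary provides only one, which does not suffice for a quadrature error of order $N^{-2}$.

## 4 Examples

Both examples use $\dot x=u$, $l=x^2+u^2$ and $\Omega=[-1,1]$. We identify $px^2\in\mathbb V=\operatorname{span}\{x^2\}$ with the number $p$. Then $G(p)=1-p^2$, $\mathcal Tp=\frac12(p+1/p)$, $V^*=x^2$, and we may take $M=2$.

**Example 1 (The Iterates Can Leave $B$):** Take exact integration and the initial policy $u=-2x$. The iterates are $p_0=5/4$, $p_1=41/40$ and $p_2=3281/3280$, so $r_0=9/40$ and $L_0=4/5$. Conditions (i)–(v) hold with $\bar\epsilon=0$, $d=1/80$ and $\Phi=2$. Yet $B=[81/80,119/80]$ contains neither $p_2$ nor $V^*$.

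Thus the containment $\hat V^{(i)}\in B$, asserted in Theorem 2 of Cao & Pan (2024) and used in their proof of (1), can fail. For the same reason, one cannot justify the recursion $e_{i+1}\le Me_i^2/(2\Phi)+\bar\epsilon$ for $e_i=\|\hat V^{(i)}-V^*\|$ simply by applying (iv) at each iterate. Our induction carries the margin along the sequence and needs no containment. It also gives $\|\hat V^{(i)}-V^{(1)}\|\le r_0+2\bar\epsilon$, so the containment is true once $B$ is centered at $V^{(1)}$.

**Example 2 (The Entrywise Norm Is Too Small):** Start from the optimal policy, so that $r_0=0$ and $L_0=1$. With $d=1/2$ and $\Phi=1$, conditions (i)–(v) hold whenever $\bar\epsilon<1/4$, and the right side of (1) is $2\bar\epsilon$. Use the trapezoidal rule with step $h\to0$. Appendix F constructs a basis satisfying Assumption 1 for which the entrywise reading gives

$$
2\bar\epsilon\le\big(\tfrac3{10}+o(1)\big)h^2,\qquad\text{whereas}\qquad \|\hat V^{(1)}-V^*\|=\big(\tfrac13+o(1)\big)h^2 .
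$$

## 5 Conclusion and Discussion

The convergence rate of IntRL follows from one property that PI preserves: the margin near the current iterate exceeds the previous step plus twice the evaluation error. This property halves both the next step and the inherited error. The argument relies on the HJB operator being quadratic, as it is for control-affine dynamics with a quadratic control cost. Like the original theorem, it is local and neglects function approximation error.

# Appendix

## A Proof of Lemma 1

Let $t=\|U-V\|$. By symmetry it suffices to show $\sigma(U)\ge\sigma(V)-t$, and we may assume $t<\sigma(V)$. By (3), $G'(U)=G'(V)(I+K)$ with $\|K\|\le t/\sigma(V)<1$. The geometric series for $(I+K)^{-1}$ shows that $G'(U)$ is invertible and that $\|G'(U)^{-1}G''\|\le1/(\sigma(V)-t)$, as required.

Next, subtract the Bellman equations (4) for $U$ and $V$, and use (3):

$$
G'(U)(\mathcal TU-\mathcal TV)=\tfrac12G''(U,U)-\tfrac12G''(V,V)-G''(U-V,\mathcal TV)=G''\big(U-V,\tfrac{U+V}{2}-\mathcal TV\big).
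$$

Applying $G'(U)^{-1}$ gives (5). ∎

## B Proof of Theorem 2

Write $r_i:=\|V^{(i+1)}-V^{(i)}\|$ and $\rho_i:=\inf\{\sigma(U):\|U-V^{(i)}\|\le2\bar\epsilon\}$. We prove by induction that, for $i\ge1$,

$$
\rho_i>r_{i-1}+2\bar\epsilon\qquad\text{and}\qquad\|\hat V^{(i)}-V^{(i)}\|\le2\bar\epsilon. \tag{10}
$$

For $i=1$, this follows from (6) and $\hat V^{(0)}=V^{(0)}$. Assume (10) for $i$. Both $V^{(i)}$ and $\hat V^{(i)}$ have margin at least $\rho_i>0$, so $\mathcal T$ is defined at both. Inequality (5) for the pair $(V^{(i)},V^{(i-1)})$ gives

$$
r_i\le\frac{r_{i-1}^2}{2\rho_i}\le\frac{r_{i-1}}2,\qquad\text{hence}\qquad \rho_i>2(r_i+\bar\epsilon). \tag{11}
$$

Inequality (5) for the pair $(\hat V^{(i)},V^{(i)})$ now gives

$$
\|\hat V^{(i+1)}-V^{(i+1)}\|\le\bar\epsilon+\frac{2\bar\epsilon\,(\bar\epsilon+r_i)}{\rho_i}\le2\bar\epsilon .
$$

The ball defining $\rho_{i+1}$ is the ball defining $\rho_i$ translated by a distance $r_i$. Since $\sigma$ is $1$-Lipschitz, $\rho_{i+1}\ge\rho_i-r_i>r_i+2\bar\epsilon$. This closes the induction.

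The rate follows from the same inequalities. We have $\rho_{i+1}\ge\rho_i-r_i\ge\rho_i/2$, and the Lipschitz property also gives

$$
1/L_0=\sigma(V^{(0)})\le\rho_1+r_0+2\bar\epsilon<2\rho_1 .
$$

Hence $\rho_i\ge2^{-i}/L_0$. By (11), the numbers $a_i:=2^{i+1}L_0r_i$ satisfy $a_i\le a_{i-1}^2$, so $a_i\le(2r_0L_0)^{2^i}$. The steps at least halve, so $V^{(i)}$ converges to some $\bar V$ with

$$
\|V^{(i)}-\bar V\|\le2r_i=2^{-i}a_i/L_0 .
$$

This proves (7). Finally, $G(V^{(i)})=G'(V^{(i)})(V^{(i)}-V^{(i+1)})\to0$, so $G(\bar V)=0$. ∎

## C Proof of Proposition 1

By Assumption 1, $\mathcal T\hat V^{(i)}=\omega^\top\phi$ for some $\omega$. Integrating its Bellman equation (2) along the sampled trajectory gives $\hat\Theta^{(i+1)}\omega=\Xi^{(i+1)}$. Therefore, for every $x\in\Omega$,

$$
|\hat V^{(i+1)}(x)-\mathcal T\hat V^{(i)}(x)|=\big|\phi(x)^\top\hat\Theta^{(i+1)\dagger}\big(\hat\Xi^{(i+1)}-\Xi^{(i+1)}\big)\big|\le\bar\epsilon
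$$

by the Cauchy–Schwarz inequality. ∎

## D Proof of Theorem 3

By Proposition 1, Theorem 2 applies. Its exact sequence is the sequence of exact PI, because (4) has a unique solution at each step. Theorem 1 thus identifies $\bar V=V^*$, and adding the two bounds in (7) gives (9).

Now assume (iii)–(v). By (v), $d>2\bar\epsilon$, so the ball in (6) lies in $B$, where $\sigma\ge\Phi/M$. By (iv),

$$
2M\bar\epsilon\Phi<(\Phi-Mr_0)^2\le\Phi(\Phi-Mr_0),
$$

that is, $\Phi/M>r_0+2\bar\epsilon$. This proves (6). Since $2\bar\epsilon\le2\Phi\bar\epsilon/(\Phi-Mr_0)$, (9) implies (1). ∎

## E Proof of Corollary 1

Since $V^{(i)}\to V^*$ in norm, (7) bounds the limit superior by $2\bar\epsilon$. By (8), it remains to bound each quadrature error by $O(N^{-b})$.

For an integrand $\ell$, two integrations by parts show that the trapezoidal error on a cell $[a,a+h]$ is $\frac12\int_a^{a+h}(s-a)(a+h-s)\ell''(s)\,\mathrm ds$. On an interval of length $\tau$, with $h=\tau/(N-1)$, the total error is therefore at most

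$$
\tfrac{h^2}{8}\|\ell''\|_{L^1}\le\tfrac{h^2}{8}\sqrt\tau\,\|\ell\|_{W_2^2}. \tag{12}
$$

For Bayesian quadrature we use the same published estimate as Cao & Pan (2024). If the kernel's reproducing kernel Hilbert space is norm-equivalent to $W_2^b$, as it is for this Matérn kernel, then the error with $N$ evenly spaced nodes on a fixed interval is at most $CN^{-b}\|\ell\|_{W_2^b}$ for large $N$ (Kanagawa et al., 2020). ∎

One derivative is not enough for the trapezoidal estimate. The function $s^{3/4}$ lies in $W_2^1(0,1)$ and is concave, so its cell errors all have the same sign. The first cell alone contributes $h^{7/4}/14$.

## F Details for Example 2

**The basis.** Let $n=n_\phi=m=100$, $\tau=(\ln2)/(2n)$ and $t_j=(j-1)\tau$. Start every trajectory at $x(0)=1$. The optimal trajectory passes through the points $x_j=e^{-t_j}$, where $x_j^2$ decreases from $1$ to $x_{n+1}^2=\frac12$. Choose $C^1$ functions $0\le\beta_j\le1$ with disjoint supports avoiding the origin and with $\beta_j(x_j)=1$. For $1\le k\le n$, set

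$$
\phi_k(x):=2x^2+\sum_{j=1}^{n+1}\big(1+\mathbf 1_{j\le k}-2x_j^2\big)\beta_j(x).
$$

Then $|\phi_k|\le3$ and $\phi_k(x_j)=1+\mathbf 1_{j\le k}$. The data matrix of the optimal policy is therefore the identity, and the $\phi_k$ are linearly independent. Telescoping gives $\sum_k(x_k^2-x_{k+1}^2)\phi_k=x^2$, so their span contains $\mathbb V$.

**The iteration.** Under $u=-px$, the integrand is $\ell(s)=(1+p^2)e^{-2ps}$. The trapezoidal rule multiplies each of its integrals by the same factor $ph\coth(ph)$. As long as the data matrices are invertible, we thus have $\hat V^{(i)}=\hat p_ix^2$ with

$$
\hat p_0=1,\qquad \hat p_{i+1}=\hat p_ih\coth(\hat p_ih)\cdot\tfrac12(\hat p_i+1/\hat p_i).
$$

Since $1\le z\coth z\le1+z^2/3$, this map preserves $[1,1+h^2]$ for $h\le\frac12$. The data matrix depends continuously on $p$. For small $h$, every $\hat\Theta^{(i)}$ is therefore invertible, so Assumption 1 holds. Moreover, $\hat\Theta^{(i)}\to I$ uniformly in $i$ as $h\to0$.

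**The two sides of (1).** On each interval, $\|\ell\|_{W_2^2}^2\le(4+16+64+o(1))\tau\le100\tau$ for small $h$. Take the right side of (12), or any smaller valid bound, as the entries of $\delta\Xi^{(i)}$. Each entry is at most $\frac54\tau h^2<h^2/(2n)$, so $\|\delta\Xi^{(i)}\|_2\le h^2/20$. With the entrywise norm of $\phi$, this gives $2\bar\epsilon\le(\frac3{10}+o(1))h^2$. On the other hand,

$$
\|\hat V^{(1)}-V^*\|=h\coth h-1=\big(\tfrac13+o(1)\big)h^2,
$$

which is larger for all sufficiently small $h$. ∎
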